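# Kantorovich's Constant 1/2 Is a Complexity Threshold in Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the covariant derivative of a vector field be $L$-Lipschitz. At a starting point, let its inverse have norm at most $a$ and let the Newton step have length at most $b$. If $\ell=abL\le 1/2$, Newton's method finds a singularity within distance $1/(aL)$, at a cost independent of the complete Riemannian manifold. We prove that no algorithm has such a cost bound when $\ell>1/2$, even if a nondegenerate singularity is promised within distance $R/(aL)$, for any fixed $R>1$. At a fixed small accuracy, the number of evaluations needed is already unbounded over gradient fields on three-dimensional Hadamard manifolds. For $1/2<\ell\le1$ and $R\ge 1+C\sqrt{\ell-1/2}$, the least residual attainable at a cost independent of the manifold is exactly $(\ell-1/2)/(a^2L)$. For equations in $\mathbb R^n$, exponential cost and NP-hardness begin at the same constant. For Euclidean gradient fields with positive definite initial Hessian, the threshold as $R\downarrow1$ is $1$ instead.

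## 1. INTRODUCTION

Newton's method is valued both for computing solutions and for proving that they exist. Kantorovich's theorem [12] serves both purposes with three numbers: a Lipschitz constant $L$ for the derivative, a bound $a$ on its inverse at the starting point, and a bound $b$ on the first step. It requires $\ell=abL\le1/2$. For a vector field $X$ on a Riemannian manifold $M$, with covariant derivative $\mathscr DX(p)v=\nabla_vX$, the method reads as follows.

**Algorithm 1.1.** Given $p_0\in M$ and step factors $\theta_k\in(0,1]$, set
$$v_k=-\mathscr DX(p_k)^{-1}X(p_k),\qquad p_{k+1}=\exp_{p_k}(\theta_kv_k).$$

Ferreira and Svaiter [7] proved that, with $\theta_k=1$, Kantorovich's theorem holds with unchanged constants on every complete manifold. Later work gave other sufficient conditions [1, 3, 6] and studied damping [4].

The constant $1/2$ is sharp in the elementary sense that $t^2/2-t+\ell$ has no real root when $\ell>1/2$. This example does not address the computational question. Suppose that $\ell$ slightly exceeds $1/2$ and that a singularity does exist, about as close as in Kantorovich's theorem. Can some method still find it, at a cost independent of dimension and curvature?

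We show that the answer is no. The table describes the cost of reaching a fixed small residual when a singularity is promised within distance $R/(aL)$, with $R>1$. *Minimization* means that $X$ is a gradient and $\mathscr DX(p_0)$ is positive definite.

| Problem | Cost independent of the space | Lower bound |
|---|---|---|
| Fields on complete manifolds, or minimization on Hadamard manifolds | $\ell\le1/2$ | $\ell>1/2$: unbounded in dimension 3 |
| Equations in $\mathbb R^n$ | $\ell\le1/2$ | $\ell>1/2$: exponential in $n$ |
| Minimization in $\mathbb R^n$ | $\ell<1$, $R\le1+10^{-5}(1-\ell)^2$ | $\ell>1$: exponential in $n$ |

Thus curvature, which is invisible in Kantorovich's theorem, halves the threshold for minimization.

The mechanism is a collapse of the whole derivative. In the scalar example one eigenvalue vanishes at distance $1/(aL)$. With almost the same constants we make all of them vanish together, which leaves room to hide a singularity. For Euclidean gradients, the symmetry of third derivatives prevents this when $\ell<1$. On a curved manifold that symmetry fails.

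Hiding a solution in one of many disjoint regions is a classical device [13]. Exponential lower bounds are known for Brouwer fixed points [11], and for promised stationary points of uniformly nondegenerate functions on a ball [16]. Yudin and Gasnikov [18] bound from below the cost of Gauss–Newton methods when an analogue of $\ell$ is large. Lower bounds caused by curvature appear in [5, 9] and, for higher-order methods, in [10]. Those concern convex problems whose condition numbers grow with the curvature, whereas here $a$, $b$, $L$, $R$ and the accuracy stay fixed. We know of no earlier result that locates the onset of hardness in terms of Kantorovich's data.

Section 2 fixes the model and collects tools. Section 3 treats manifolds, and Section 4 Euclidean space. Section 5 lists what remains open.

## 2. BASIC DEFINITIONS AND AUXILIARY RESULTS

Manifolds are smooth, connected, complete and finite dimensional; see [15] for standard facts. A *Hadamard manifold* is simply connected and has nonpositive sectional curvature. Open and closed balls are written $B(p,r)$ and $B[p,r]$. Linear and multilinear maps carry the operator norm.

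As in [7], $\mathscr DX$ is *$L$-Lipschitz* if, for every geodesic segment from $p$ to $q$, with length $s$ and parallel transport $P$,
$$\|P^{-1}\mathscr DX(q)P-\mathscr DX(p)\|\le Ls .$$
For smooth fields this means $\|\nabla^2X\|\le L$.

Multiplying distances by $aL$ and the field by $a$ leaves Algorithm 1.1 unchanged. It turns $(a,b,L)$ into $(1,abL,1)$ and multiplies residuals $\|X\|$ by $a^2L$. We use these units throughout.

**Definition 2.1.** Let $\ell,R>0$. A $C^1$ field $X$ on $(M,p_0)$ is an *$(\ell,R)$-field* if $\mathscr DX$ is $1$-Lipschitz on $M$,
$$\|\mathscr DX(p_0)^{-1}\|\le1,\qquad\|\mathscr DX(p_0)^{-1}X(p_0)\|\le\ell,\tag{2.1}$$
and $X$ has a singularity in $B[p_0,R]$. It is a *minimization field* if also $X=\operatorname{grad}f$ and $\mathscr DX(p_0)\succeq I$.

**Definition 2.2.** An algorithm knows $M,p_0,\ell,R$ and $\varepsilon>0$, and may use randomness and unlimited computation. A *query* at $p$ returns $X(p)$ and $\mathscr DX(p)$, and also $f(p)$ for minimization. Let $Q(M)$ be the least query budget with which some algorithm, for every $(\ell,R)$-field, outputs with probability at least $1/2$ a point $q\in M$ satisfying $\|X(q)\|\le\varepsilon$. Define $Q_{\min}(M)$ likewise for minimization fields. The base point is regarded as part of $M$.

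All our algorithms are deterministic. All our query lower bounds hold even if a query reveals the germ of $X$, or of $f$.

The basic Taylor estimate [7, Lemma 2.3] is
$$\|P^{-1}X(\exp_pv)-X(p)-\mathscr DX(p)v\|\le\|v\|^2/2.\tag{2.2}$$
The least singular value of $\mathscr DX$ is a $1$-Lipschitz function. Hence, as in [7, Proposition 3.4], (2.1) gives
$$\|\mathscr DX(p)^{-1}\|\le1/(1-t)\qquad\text{if }d(p_0,p)\le t<1.\tag{2.3}$$
For a minimization field we have similarly $\mathscr DX(p)\succeq(1-d(p_0,p))I$.

**Lemma 2.3.** *Let $\mathscr DX$ be $1$-Lipschitz. If $p$ is within $\sqrt\varepsilon$ of a singularity, one query at $p$ yields a point with residual at most $\varepsilon$.*

*Proof.* Let $v$ minimize $\|X(p)+\mathscr DX(p)v\|$ over $\|v\|\le\sqrt\varepsilon$. By (2.2) along a minimizing geodesic to the singularity, the minimum is at most $\varepsilon/2$. By (2.2) again, $\|X(\exp_pv)\|\le\varepsilon$. ∎

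The next lemma is the cubic regularization argument of Nesterov and Polyak [14].

**Lemma 2.4.** *Let $B$ be a closed ball of radius $\rho$ in a Hadamard manifold. Let $f$ have a $1$-Lipschitz Hessian, with $\operatorname{Hess}f\succeq mI$ on $B$ and $m>0$. A point of $B$ within distance $s$ of the minimizer $x_*$ of $f|_B$ can be found with*
$$O\Big(\sqrt{1+\rho/m}\,\log\big(2+\rho^3/(ms^2)\big)\Big)$$
*queries. The implied constant is absolute.*

*Proof.* Start at the center $x_0$. Let $x_{k+1}$ minimize over $x\in B$ the model
$$f(x_k)+\langle\operatorname{grad}f(x_k),v\rangle+\tfrac12\langle\operatorname{Hess}f(x_k)v,v\rangle+\tfrac16\|v\|^3,\qquad v=\exp_{x_k}^{-1}x .$$
The model lies between $f(x)$ and $f(x)+\|v\|^3/3$. Put $E_k=f(x_k)-f(x_*)$ and $d_k=d(x_k,x_*)\le2\rho$. Then $E_k\ge md_k^2/2$ and $E_1\le\rho^3/3$. Testing the point at fraction $\tau$ of the geodesic from $x_k$ to $x_*$ gives
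$$E_{k+1}\le(1-\tau)E_k+\tau^3d_k^3/3\le\big(1-\tau+4\tau^3\rho/(3m)\big)E_k .$$
For $\tau=\min\{1,\sqrt{3m/(8\rho)}\}$ the last factor is at most $1-\tau/2$. ∎

**Lemma 2.5.** *Suppose $\|X_0\|>\varepsilon$ everywhere. Let $U_1,\dots,U_k$ be disjoint closed sets, and let $X_j$ be an $(\ell,R)$-field equal to $X_0$ outside $U_j$. Then $Q(M)\ge k/2-1$. The same bound holds for $Q_{\min}(M)$ if the $X_j$ are minimization fields whose potentials equal a potential of $X_0$ outside $U_j$.*

*Proof.* Fix the random choices of an algorithm with budget $T$, and answer its queries according to $X_0$. The queries meet at most $T$ of the sets. For every other $j$ the run on $X_j$ is identical, and its output is correct only if it lies in $U_j$. So the algorithm succeeds for at most $T+1$ indices. Averaging over the random choices gives $T+1\ge k/2$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

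**Lemma 2.6.** *(i) There is an absolute constant $C_0$ with the following property. For $z,g\in\mathbb R^n$, $g\ne0$, and $\sigma>0$, some smooth function $\beta$ with compact support in $B(z,\sigma)$ satisfies*
$$\nabla\beta(z)=-g,\qquad\operatorname{Hess}\beta(z)=(\|g\|/\sigma)I,\qquad\|D^3\beta\|\le C_0\|g\|/\sigma^2 .$$
*(ii) $\mathbb R^d$ contains at least $e^{d/8}$ unit vectors with mutual distances at least $1$.*

*Proof.* For (i), take $\beta(z+\sigma x)=\sigma\chi(\|x\|^2)\big(\|g\|\,\|x\|^2/2-\langle g,x\rangle\big)$. For (ii), choose greedily among the vectors with entries $\pm d^{-1/2}$. By Hoeffding's inequality, a proportion at most $e^{-d/8}$ of them differ from a given one in fewer than $d/4$ entries. ∎

## 3. THE THRESHOLD IN RIEMANNIAN MANIFOLDS

We first recall the part of the Ferreira–Svaiter theorem that concerns us.

**Theorem 3.1** ([7, Theorem 3.2]). *Let $\mathscr DX$ be $1$-Lipschitz, and let (2.1) hold with $\ell\le1/2$. Then Algorithm 1.1 with $\theta_k=1$ converges to a singularity, which is the only one in $B[p_0,1-\sqrt{1-2\ell}\,]$.*

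Our main result describes the other side of $1/2$. Put $C_*=1+3\sqrt{C_0}$.

**Theorem 3.2.** *Let $\ell=1/2+\delta$ with $0<\delta\le1/2$.*

*(i) On any $M$, let $\mathscr DX$ be $1$-Lipschitz and let (2.1) hold. Then at most $2+\frac12\log_2(1/\delta)$ Newton steps, of which only the last may be shortened, give a point with residual at most $\delta$.*

*Now let $0<\varepsilon<\delta$ and $R\ge1+C_*\sqrt\delta$.*

*(ii) For every $n\ge3$ and every $T$ there is a Hadamard $n$-manifold with $Q_{\min}(M)>T$.*

*(iii) For every $n\ge2$ there is a Hadamard $n$-manifold with sectional curvatures in $[-2/\delta,0]$ and $Q_{\min}(M)\ge\frac12e^{(n-1)/8}-1$.*

*The fields used in (ii) and (iii) are smooth and have $\mathscr DX(p_0)=I$. Their promised singularity is a local minimizer with Hessian at least $\sqrt{\delta/(2C_0)}\,I$.*

**Corollary 3.3.** *Fix $R>1$. Then $\sup_MQ(M)$ is finite for every $\varepsilon>0$ if and only if $\ell\le1/2$. The same holds for the supremum of $Q_{\min}(M)$ over Hadamard $3$-manifolds.*

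*Proof.* The classes of fields increase with $\ell$ and $R$, and $Q_{\min}\le Q$. If $\ell\le1/2$, use (i) with $\delta=\min\{\varepsilon,1/2\}$. Otherwise use (ii) with $\delta=\min\{\ell-1/2,\ 1/2,\ (R-1)^2/C_*^2\}$. ∎

Two complements show that dimension three and a radius close to $1$ are needed.

**Theorem 3.4.** *Let $\ell>1/2$ and $R>1$. Every surface satisfies $Q(M)\le C\exp(3R/\sqrt\varepsilon)$. For each sufficiently small $\varepsilon$, some Hadamard surface satisfies $Q_{\min}(M)\ge\exp(c(R-1)/\sqrt\varepsilon)$. Here $c,C>0$ are absolute constants.*

**Theorem 3.5.** *Let $\ell$ be arbitrary and $\varepsilon\le1/2$.*

*(i) If $R<2/\sqrt5$, an $(\ell,R)$-field has exactly one singularity in $B[p_0,R]$. Algorithm 1.1, with a constant step factor depending only on $R$, converges to it, and $Q(M)\le C(R)\log(1/\varepsilon)$ for every $M$.*

*(ii) If $R<1$, a bound of this form holds for $Q(\mathbb R^n)$, and for $Q_{\min}(M)$ on every Hadamard manifold.*

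We prove the two halves of Theorem 3.2 first and then the complements.

### 3.1. Attaining the residual $\delta$

Part (i) is the majorant argument of [7], stopped at the vertex of the parabola
$$g(t)=\ell-t+t^2/2=\delta+(1-t)^2/2 .$$
Put $t_0=0$. While $t_k<1$, define
$$s_k=\frac{g(t_k)}{1-t_k},\qquad\theta_k=\min\Big\{1,\frac{1-t_k}{s_k}\Big\},\qquad t_{k+1}=t_k+\theta_ks_k .$$
Note that $\theta_0=1$, since $s_0=\ell\le1$.

We claim that $d(p_0,p_k)\le t_k$, and that $\|X(p_k)\|\le g(t_k)$ for $k\ge1$. Assume this at an index with $t_k<1$. Then $\|v_k\|\le s_k$, by (2.1) if $k=0$ and by (2.3) otherwise. Hence $d(p_0,p_{k+1})\le t_{k+1}$, and (2.2) gives
$$\|X(p_{k+1})\|\le(1-\theta_k)g(t_k)+(\theta_ks_k)^2/2=g(t_{k+1}).$$
This proves the claim.

Since $s_k\ge(1-t_k)/2$, we have $1-t_k\le2^{-k}$. Once $(1-t_k)^2\le2\delta$, we have $s_k\ge1-t_k$, so $t_{k+1}=1$. The process therefore stops within the stated number of steps, with residual at most $g(1)=\delta$. ∎

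### 3.2. No smaller residual is attainable

The idea is to use the majorant itself as a warping function, after flattening it beyond its vertex.

Take $\mu>0$ and $0<\gamma\le1/2$. Choose a smooth $\varphi:\mathbb R\to\mathbb R$ with
$$\varphi=\mu\ \text{ on }(-\infty,0],\qquad0\le\varphi''\le1,\qquad\varphi''=1\ \text{ on }[\gamma,\infty).$$
Let $r_0>\gamma$ be defined by $\varphi'(r_0)=1$. We have $\varphi(\gamma)\le\mu+\gamma^2/2$ and $\varphi(r_0)-\varphi(\gamma)=(1-\varphi'(\gamma)^2)/2$. Therefore
$$r_0\le1+\gamma,\qquad\varphi(r_0)\le1/2+\mu+\gamma^2/2 .\tag{3.1}$$

Given a Hadamard manifold $(N,g_N)$ with a base point $o$, define
$$M=\mathbb R\times N,\qquad g_M=dr^2+(\varphi(r)/\mu)^2g_N,\qquad X_0=\varphi(r)\,\partial_r,\qquad p_0=(r_0,o).$$
Since $\varphi$ is positive and convex, $M$ is a Hadamard manifold [2, Section 7]. The field $X_0$ is one of the classical concircular fields [17].

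**Lemma 3.6.** *Whatever $N$ is, $X_0$ is a gradient, $\|X_0\|\ge\mu$, and $\mathscr DX_0=\varphi'(r)I$ is $1$-Lipschitz. Moreover $\mathscr DX_0(p_0)=I$ and $\|X_0(p_0)\|=\varphi(r_0)$.*

*Proof.* A potential is $f_0=\int_0^r\varphi$. We have $\nabla_{\partial_r}\partial_r=0$, and $\nabla_V\partial_r=(\varphi'/\varphi)V$ for $V$ tangent to $N$. This gives $\mathscr DX_0=\varphi'(r)I$. The identity is parallel, and both $\varphi'$ and $r$ are $1$-Lipschitz. The other assertions are immediate. ∎

So Kantorovich's data carry no information about $N$. We now choose $N$ with a great deal of room near $o$.

**Lemma 3.7.** *For $\sigma>0$ and an integer $k\ge2$, some Hadamard surface contains $k$ disjoint open Euclidean discs of radius $\sigma$, centered at distance $2\sigma$ from a point $o$.*

*Proof.* In polar coordinates about $o$, take the metric $dt^2+h(t)^2d\vartheta^2$. Here $h$ is smooth and convex, $h(t)=t$ near $0$, and $h'=k$ on $[\sigma,\infty)$. The curvature is $-h''/h\le0$.

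For $t\ge\sigma$ we have $h(t)=k(t-t_1)$ with $0\le t_1<\sigma$. Cut the region $t>\sigma$ into $k$ equal open sectors. In the polar coordinates $(t-t_1,k\vartheta)$, each sector is the exterior of a Euclidean disc of radius $\sigma-t_1$, slit along a ray. It contains the open disc of radius $\sigma$ centered at $t=2\sigma$, opposite the slit. ∎

*Proof of Theorem 3.2(ii) and (iii).* Choose $\mu$ with $\max\{\varepsilon,\delta/2\}<\mu<\delta$, and set
$$\gamma=\sqrt{\delta-\mu},\qquad\sigma=\sqrt{C_0\mu}.$$
By (3.1), $\varphi(r_0)\le\ell$.

Suppose that $N$ contains $k$ disjoint open Euclidean balls $B(q_j,\sigma)$ with $d(o,q_j)=2\sigma$. On $r<0$ the metric of $M$ is a product. So the balls $B(z_j,\sigma)$, where $z_j=(-\sigma,q_j)$, are disjoint and Euclidean, and on each of them $f_0=\mu r$ is affine.

Apply Lemma 2.6(i) in $B(z_j,\sigma)$ with $g=\mu\partial_r$, obtaining $\beta_j$. Put $X_j=\operatorname{grad}(f_0+\beta_j)$. Inside that ball,
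$$\|\nabla^2X_j\|=\|D^3\beta_j\|\le C_0\mu/\sigma^2=1 .$$
Outside the support of $\beta_j$, and in particular near $p_0$, we have $X_j=X_0$. By Lemma 3.6, $\mathscr DX_j$ is therefore $1$-Lipschitz on $M$ and (2.1) holds. Furthermore,
$$X_j(z_j)=0,\qquad\mathscr DX_j(z_j)=\sqrt{\mu/C_0}\;I,\qquad d(p_0,z_j)\le r_0+3\sigma\le1+C_*\sqrt\delta .$$
Thus each $X_j$ is a minimization $(\ell,R)$-field. Since $\|X_0\|\ge\mu>\varepsilon$, Lemma 2.5 gives $Q_{\min}(M)\ge k/2-1$.

For (ii), let $N$ be the product of $\mathbb R^{n-3}$ and the surface of Lemma 3.7, with $k>2T+2$.

For (iii), let $N=\mathbb R^{n-1}$ and $q_j=2\sigma w_j$, with $w_j$ from Lemma 2.6(ii). Each sectional curvature of $M$ is then a convex combination of $-\varphi''/\varphi$ and $-(\varphi'/\varphi)^2$. From $0\le\varphi''\le1$ we get $\varphi'^2\le2(\varphi-\mu)\le\varphi^2/(2\mu)$. Both numbers therefore lie in $[-1/\mu,0]\subset[-2/\delta,0]$. ∎

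### 3.3. Surfaces

*Proof of Theorem 3.4.* Let $K$ be the Gaussian curvature. The field $X$ is locally $C^{1,1}$, with $\|\nabla^2X\|\le1$ almost everywhere. For orthonormal $u,v$, the Ricci identity gives
$$|K|\,\|X\|=\|\nabla^2_{u,v}X-\nabla^2_{v,u}X\|\le2$$
almost everywhere. By continuity, $|K|\,\|X\|\le2$ everywhere. If $|K(p)|>2/\varepsilon$ at some $p$, the algorithm outputs $p$ without any query.

Otherwise $K\ge-2/\varepsilon$. By the Bishop–Gromov inequality, a maximal $\sqrt\varepsilon$-separated subset of $B[p_0,R]$ has at most
$$\frac{\cosh\big((2R+\sqrt\varepsilon)\sqrt{2/\varepsilon}\big)-1}{\cosh(1/\sqrt2)-1}\le C'\exp(3R/\sqrt\varepsilon)$$
points. Perform the step of Lemma 2.3 at each of them, query the resulting points, and output the best one.

For the lower bound, take $\varphi$ as above with $\mu=2\varepsilon$ and $\gamma=\sqrt\varepsilon$. Then $\varphi(r_0)\le\ell$ for small $\varepsilon$. Fix a smooth nondecreasing $\omega$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put $\Psi(t)=\exp\int_0^t\omega$. Give $\mathbb R^2$ the metric $dr^2+\sigma^2\psi(r)^2d\vartheta^2$, where
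$$\psi(r)=\varphi(r)/\mu\quad(r\ge0),\qquad\psi(r)=\Psi(-r/\sigma)\quad(r\le0),$$
and $\sigma$ is chosen below. As $\psi$ is smooth, positive and convex, this is a Hadamard surface. Keep $X_0=\varphi\,\partial_r$ and $p_0=(r_0,0)$. The computation of Lemma 3.6 applies on $r\ge0$.

On $r\le0$, put $t=-r/\sigma$. There $f_0=-\mu\sigma t$, and the metric is $\sigma^2g_1$ for the fixed metric $g_1=dt^2+\Psi(t)^2d\vartheta^2$. With respect to $g_1$ we have $\operatorname{Hess}t=\omega(t)(g_1-dt^2)$, so $\nabla^3t$ is bounded. The region $t>1$ is isometric to the exterior of a horoball in the hyperbolic plane.

For $T\ge2$, take the points $z_j$ with $t=T$ and $\vartheta=3j/\Psi(T)\in[0,1]$. There are at least $e^{T-1}/3$ of them. Their unit $g_1$-balls are disjoint, since $2\operatorname{arsinh}(3/2)>2$. With $d_j$ the $g_1$-distance to $z_j$, set
$$f_j=f_0+\mu\sigma\,\chi(d_j^2)\,\big(d_j^2/2+t-T\big).$$
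Then $z_j$ is a nondegenerate local minimizer of $f_j$.

All these balls, for all $T$, are congruent by isometries preserving the function $t-T$. Hence, in the metric $\sigma^2g_1$, we have $\|\nabla^3f_j\|\le C_1\mu/\sigma^2$ on $r\le0$, with $C_1$ absolute. Choose $\sigma=\sqrt{C_1\mu}$ and $T=(R-r_0)/\sigma-1$, which exceeds $2$ for small $\varepsilon$. Changing $\vartheta$ along $r=0$ shows that $d(p_0,z_j)\le r_0+\sigma+\sigma T=R$. Lemma 2.5 now gives $Q_{\min}(M)\ge e^{T-1}/6-1$, where $T=(R-1)/\sqrt{2C_1\varepsilon}-O(1)$. ∎

### 3.4. Smaller balls

*Proof of Theorem 3.5.* (i) Since $R/2<\sqrt{1-R^2}$, we can fix $h\in(0,1/2)$ so small that, with $\kappa=3h/2$,
$$S:=R\,\frac{1+\kappa}{1-\kappa}\Big(\frac12+\frac{9h}{4(1-\kappa)^2}\Big)\le\sqrt{1-R^2}.$$
Use $\theta_k=h$. Let $z\in B[p_0,R]$ be any singularity, and put $D_k=d(p_k,z)$ and $t_k=\sum_{i<k}h\|v_i\|$. We show by induction that
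$$t_k<1,\qquad D_k\le R(1-t_k).\tag{3.2}$$
This holds for $k=0$. Assume it for $k$. If $D_k=0$, the sequence is stationary from then on, so let $D_k>0$.

Let $x$ satisfy $\exp_{p_k}x=z$ and $\|x\|=D_k$. By (2.2) and (2.3),
$$\|v_k-x\|\le\frac{D_k^2}{2(1-t_k)}\le\frac{D_k}2,\qquad\text{so}\qquad\frac{D_k}2\le\|v_k\|\le\frac{3D_k}2 .$$

As in [7, Lemma 3.7], we follow the whole segment $q(\tau)=\exp_{p_k}(\tau v_k)$, $0\le\tau\le h$. Let $P$ be parallel transport along it, and write $A=\mathscr DX(q(\tau))$. Then
$$\|X(q(\tau))-(1-\tau)PX(p_k)\|\le\tau^2\|v_k\|^2/2,\qquad\|Aq'(\tau)+PX(p_k)\|\le\tau\|v_k\|^2 .$$
Consequently $\|X(q(\tau))+(1-\tau)Aq'(\tau)\|\le h\|v_k\|^2$.

Let $x_\tau$ be the initial vector of a minimizing geodesic from $q(\tau)$ to $z$, of length $D(\tau)$. We have $|D(\tau)-D_k|\le\kappa D_k$ and $\|A^{-1}\|\le1/((1-\kappa)(1-t_k))$. Also $\|X(q(\tau))+Ax_\tau\|\le D(\tau)^2/2$ by (2.2). Therefore
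$$\|x_\tau-(1-\tau)q'(\tau)\|\le\frac{D(\tau)^2/2+h\|v_k\|^2}{(1-\kappa)(1-t_k)}\le S\,\|x_\tau\| .$$
The angle between $x_\tau$ and $q'(\tau)$ is thus acute, with cosine at least $\sqrt{1-S^2}\ge R$. By the first variation inequality, the upper right derivative of the Lipschitz function $D(\tau)$ is at most $-R\|v_k\|$. Hence
$$D_{k+1}\le D_k-Rh\|v_k\|\le\min\{R(1-t_{k+1}),\ (1-Rh/2)D_k\}.$$
Also $1-t_{k+1}\ge(1-\kappa)(1-t_k)>0$.

This proves (3.2) and linear convergence to $z$. The sequence does not depend on $z$, so $z$ is unique. Lemma 2.3 gives the query bound.

(ii) For minimization, apply Lemma 2.4 on $B[p_0,R]$ with $m=1-R$, and then Lemma 2.3. In $\mathbb R^n$, compose $x\mapsto x-\mathscr DX(p_0)^{-1}X(x)$ with the projection onto $B[p_0,R]$. This is an $R$-contraction of the ball that fixes the singularity. Iterate it and use Lemma 2.3. ∎

## 4. THE THRESHOLDS IN EUCLIDEAN SPACE

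For general equations, high dimension can replace curvature.

**Theorem 4.1.** *Fix $\ell>1/2$ and $R>1$.*

*(i) There is $\varepsilon_0>0$ such that $Q(\mathbb R^n)\ge\frac12e^{(n-2)/8}-1$ for all $n\ge3$ and $\varepsilon\le\varepsilon_0$. This holds even if the promised zero is nondegenerate.*

*(ii) It is NP-hard to decide whether a rational quadratic map $F:\mathbb R^n\to\mathbb R^n$ has a zero, even when $DF$ is $1$-Lipschitz, $DF(p_0)=I$, $\|F(p_0)\|\le\ell$, and all zeros lie in $B[p_0,R]$.*

For gradients the threshold moves.

**Theorem 4.2.** *(i) Let $\ell<1$ and $R\le1+10^{-5}(1-\ell)^2$. Then $Q_{\min}(\mathbb R^n)\le C(\ell)\,\varepsilon^{-1/2}\log(1/\varepsilon)$ for all $n$ and all $\varepsilon\le1/2$.*

*(ii) Let $\ell>1$ and $R>1$. There is $\varepsilon_0>0$ such that $Q_{\min}(\mathbb R^n)\ge\frac12e^{(n-1)/8}-1$ for all $n\ge2$ and $\varepsilon\le\varepsilon_0$. This holds even if the promised zero is a nondegenerate local minimizer.*

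### 4.1. Equations

On $\mathbb R\times\mathbb R^d$, consider the analogue of complex squaring that comes from the Jordan algebra known as the spin factor:
$$Z(s,y)=\big((s^2-\|y\|^2)/2,\ sy\big).$$
We have $DZ(1,0)=I$. For $x=(s,y)$ and $x'=(s',y')$,
$$\|D^2Z(x,x')\|^2=(ss'-\langle y,y'\rangle)^2+\|sy'+s'y\|^2\le\|x\|^2\|x'\|^2,\tag{4.1}$$
because the mixed terms cancel. So $DZ$ is $1$-Lipschitz in every dimension.

*Proof of Theorem 4.1.* Let $d$ be even, and let $J$ be a skew-symmetric orthogonal $d\times d$ matrix with entries $0,\pm1$. Fix rational numbers $\rho\in(0,1)$ and $L>1$ with
$$L(1+\rho^2)/2\le\ell,\qquad L\sqrt{1+\rho^2}\le R .$$
We construct maps with $a=1$, $b=(1+\rho^2)/2$ and $L$-Lipschitz derivative, whose relevant zeros are at distance $\sqrt{1+\rho^2}$ from $p_0$. The normalization $F\mapsto LF(\cdot/L)$ then gives the theorem. Below, $\eta>0$ is a small rational number depending only on $\rho$ and $L$.

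(i) Let $p_0=(1,0)$ and
$$F_0(s,y)=Z(s,y)+(\rho^2/2,\ \eta Jy).$$
Then $DF_0(p_0)=\operatorname{diag}(1,I+\eta J)$, so $a$ and $b$ are as required. The second component of $F_0$ has norm at least $\eta\|y\|$. The first is at least $3\rho^2/8$ when $\|y\|\le\rho/2$. Thus $\|F_0\|\ge\min\{\eta\rho/2,\,3\rho^2/8\}$ everywhere.

With $w_j$ from Lemma 2.6(ii) and $z_j=(0,\rho w_j)$, put
$$F_j(x)=F_0(x)+\eta\,\chi\big(4\|x-z_j\|^2/\rho^2\big)\,\big(0,\ y-\rho w_j-Jy\big).$$
The perturbations have disjoint supports, which avoid $p_0$. Their second derivatives are $O(\eta/\rho)$ uniformly in $d$, so $DF_j$ is $L$-Lipschitz for small $\eta$. We have $F_j(z_j)=0$, and
$$DF_j(z_j)(s',y')=\big(-\rho\langle w_j,y'\rangle,\ \rho s'w_j+\eta y'\big)$$
is injective. Apply Lemma 2.5 with $d=n-1$ if $n$ is odd. If $n$ is even, take $d=n-2$ and append the equation $x_n=0$.

(ii) Let $q:\mathbb R^d\to\mathbb R^k$ be a list of rational quadratic forms, scaled so that $\|D^2q\|\le1$. With $u\in\mathbb R^k$ and $v\in\mathbb R$, define
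$$F(s,y,u,v)=\Big(\tfrac12(s^2-\|y\|^2+\rho^2),\ \ sy+\eta vJy,\ \ u-\eta q(y),\ \ v-\eta\|u\|^2\Big).$$
At $p_0=(1,0,0,0)$ we have $DF=I$ and $\|F\|=(1+\rho^2)/2$. By (4.1), $\|D^2F\|\le1+4\eta\le L$.

At a zero, the first equation forces $y\ne0$. Since $y\perp Jy$, the second gives $s=v=0$. The last then gives $u=0$, and the third gives $q(y)=0$. Hence
$$F^{-1}(0)=\{(0,y,0,0):\ \|y\|=\rho,\ q(y)=0\}.$$

Now take an instance of one-in-three satisfiability without negations, an NP-complete problem [8, Problem LO4]. Use the form $y_i^2-y_0^2$ for each variable $i$, and the form $(y_0+y_i+y_j+y_l)^2$ for each clause $\{i,j,l\}$. Add an unused variable if needed to make $d$ even. A nonzero common zero has $y_i=\pm y_0$, with exactly one plus sign in each clause. So $F$ has a zero precisely when the instance is satisfiable. ∎

### 4.2. Minimization with $\ell<1$

Let $X=\nabla f$ be a minimization field, with $p_0=0$ and $H=\operatorname{Hess}f$. Put
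$$\Delta=1-\ell,\qquad\eta=10^{-5}\Delta^2,\qquad m=\Delta/10 .$$
We may assume that $R=1+\eta$. The key fact is that at most one eigenvalue of $H$ can degenerate at a critical point.

**Lemma 4.3.** *If $\nabla f(z)=0$ and $\|z\|\le R$, then $H(z)$ has at most one eigenvalue smaller than $m$, counted with multiplicity.*

*Proof.* Write $z=ru$ with $\|u\|=1$, and let $H_0=H(0)\succeq I$. If $r\le1-\Delta/2$, then $H(z)\succeq(\Delta/2)I$. So assume $r>1-\Delta/2$.

Let $y\perp u$ be a unit vector. For a symmetric trilinear form $T$ with $\|T\|\le1$, average the inequality $T(w,w,w)\ge-1$ over the two unit vectors $w=(u\pm\sqrt3\,y)/2$. This gives
$$T(u,u,u)+9\,T(u,y,y)\ge-8 .$$
Apply this to the third derivative of a mollification of $f$, integrate from $0$ to $z$, and pass to the limit. In terms of
$$k(s)=s-\langle(H(su)-H_0)u,u\rangle,$$
the result is
$$\langle H(z)y,y\rangle\ge1-r+k(r)/9 .\tag{4.2}$$

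It remains to bound $k(r)$ from below. The function $k$ is nondecreasing, because $H$ is $1$-Lipschitz. Put
$$E=\int_0^r(H(su)-H_0)u\,ds,\qquad W=\frac{r^2}2u-E .$$
Since $\|E\|\le r^2/2$,
$$\|W\|^2\le r^2\Big(\frac{r^2}2-\langle E,u\rangle\Big)=r^2\int_0^rk(s)\,ds\le r^3k(r).$$
If $v_0$ is the Newton step at $0$, the equation $\nabla f(z)=0$ reads $z-v_0=-H_0^{-1}E$. Put $\xi=\|H_0^{-1}u\|$. As $H_0\succeq I$, we have $\langle H_0^{-1}u,u\rangle\ge\xi^2$. Therefore
$$r-\ell\le\langle z-v_0,u\rangle\le\xi\|W\|-\frac{r^2\xi^2}2\le\frac{\|W\|^2}{2r^2}\le\frac{r\,k(r)}2 .$$
So $k(r)\ge2(1-\ell/r)\ge\Delta$. By (4.2), the quadratic form of $H(z)$ is at least $\Delta/9-\eta\ge m$ on unit vectors of $u^\perp$. ∎

**Lemma 4.4.** *Let $\hat x$ minimize $f(x)+\eta\|x\|^2$ over $B[0,R]$. Every critical point $z\in B[0,R]$ of $f$ satisfies $\|z-\hat x\|^2\le6\eta$.*

*Proof.* Put $D=\|z-\hat x\|$ and $S=\|z\|^2-\|\hat x\|^2$. Optimality of $\hat x$ gives
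$$\langle\nabla f(\hat x)-\nabla f(z),\hat x-z\rangle\le2\eta\langle\hat x,z-\hat x\rangle=\eta(S-D^2).$$
On the other hand, $H(x)\succeq(1-\|x\|)I\succeq\frac12(1-\|x\|^2)I$. The mean of $\|x\|^2$ over the segment from $z$ to $\hat x$ is
$$\tfrac12(\|z\|^2+\|\hat x\|^2)-D^2/6\le1+3\eta-|S|/2-D^2/6 .$$
The inner product above is thus at least $\frac12D^2(D^2/6+|S|/2-3\eta)$. Combining the two bounds,
$$D^2\big(D^2/12-\eta/2\big)+|S|\big(D^2/4-\eta\big)\le0 .$$
This is impossible if $D^2>6\eta$. ∎

*Proof of Theorem 4.2(i).* Let $z$ be the promised critical point. The function $f+\eta\|x\|^2$ has Hessian at least $\eta I$ on $B[0,R]$. By Lemma 2.4, a number of queries depending only on $\ell$ gives $q\in B[0,R]$ with $\|q-\hat x\|\le\sqrt\eta/2$. By Lemma 4.4,
$$\|q-z\|\le\rho:=3\sqrt\eta\le m/10 .$$

Let $w$ be a unit eigenvector for the least eigenvalue of $H(q)$. That eigenvalue is at least $-\eta$, and by Lemma 4.3 the others are at least $m-\rho$. Hence $H+ww^{\mathsf T}\succeq(m/2)I$ on $B[q,\rho]$. For every real $t$, the function
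$$f_t(x)=f(x)+\tfrac12\big(\langle w,x-q\rangle-t\big)^2$$
is therefore $(m/2)$-strongly convex on that ball.

Put $t_z=\langle w,z-q\rangle\in[-\rho,\rho]$. Since $\|\nabla f_t(z)\|=|t-t_z|$, the minimizer $x_t$ of $f_t$ on the ball satisfies $\|x_t-z\|\le2|t-t_z|/m$.

Let $t$ run through a grid of mesh at most $m\sqrt\varepsilon/4$ in $[-\rho,\rho]$, with $O(\varepsilon^{-1/2})$ points. For each $t$, Lemma 2.4 locates $x_t$ to within $\sqrt\varepsilon/2$ in $O(\log(1/\varepsilon))$ queries. One of the points found is within $\sqrt\varepsilon$ of $z$. Perform the step of Lemma 2.3 at each of them, query the results, and output the best one. ∎

### 4.3. Minimization with $\ell>1$

*Proof of Theorem 4.2(ii).* All constants below are independent of $n$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix $1<r_0<\min\{\ell,R\}$, and $\sigma\in(0,1)$ with $r_0^2+\sigma^2\le R^2$. Put $\lambda=1/r_0$ and $p_0=(r_0,0)$.

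The cubic $G_0=\lambda(s\|y\|^2/2-s^3/6)$ has gradient $\lambda Z$, up to the sign of the first component. So $\|D^3G_0\|\le\lambda<1$ by (4.1). Put
$$G(x)=\chi\big(k^{-1}\log\|x\|\big)\,G_0(x).$$
For $i=1,2,3$, the $i$th derivative of the cutoff is $O(k^{-1}\|x\|^{-i})$. Hence $\|D^3G\|\le\lambda+O(1/k)$. Fix $k$ so large that $\|D^3G\|\le\lambda'<1$ and $G=G_0$ on $B[0,2r_0]$.

The function $G$ has compact support and vanishes on $s=0$. So $|\partial_sG|\le K$ and $\|\nabla_yG\|\le K|s|$ for some constant $K$. Choose $\tau>0$ with
$$\lambda'+4C_0\tau/\sigma^2\le1,\qquad r_0^2+\tau^2<\ell^2 .$$
For a large constant $\alpha$, define
$$f_0=\alpha s^2/2-\lambda\sigma^2s/2+\tau y_1+G .$$

At $p_0$ the Hessian is $\operatorname{diag}(\alpha-1,I)\succeq I$. As $\alpha\to\infty$, the length of the Newton step tends to $\sqrt{r_0^2+\tau^2}$, so (2.1) holds for large $\alpha$. If $K|s|\le\tau/2$, then $\|\nabla_yf_0\|\ge\tau/2$. Otherwise $|\partial_sf_0|\ge\alpha\tau/(2K)-K-1$. Thus $\|\nabla f_0\|\ge\tau/2$ everywhere for large $\alpha$.

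Let $z_j=(0,\sigma w_j)$, with $w_j$ from Lemma 2.6(ii). Then $z_j\in B[p_0,R]$ and $\nabla f_0(z_j)=\tau\,\partial_{y_1}$. Let $f_j=f_0+\beta_j$, where $\beta_j$ is given by Lemma 2.6(i) for this gradient, the center $z_j$ and the radius $\sigma/2$. The supports are disjoint and avoid $p_0$. We have $\|D^3f_j\|\le1$, $\nabla f_j(z_j)=0$, and
$$\operatorname{Hess}f_j(z_j)=\begin{pmatrix}\alpha&\lambda\sigma w_j^{\mathsf T}\\ \lambda\sigma w_j&0\end{pmatrix}+\frac{2\tau}\sigma I,$$
which is positive definite for large $\alpha$. Lemma 2.5 applies with $\varepsilon_0=\tau/4$. ∎

## 5. FINAL REMARKS

Our lower bounds are worst-case statements about the data $a,b,L$ and the promised radius. They do not restrict convergence criteria that use further information about the field. In Theorem 3.2(ii) the manifold must vary with $T$, since on a fixed manifold a finite net and Lemma 2.3 always suffice.

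For minimization on Hadamard manifolds, and for equations in $\mathbb R^n$, the classification is complete apart from the line $R=1$. For $R\ne1$, a cost bound independent of the space exists at every accuracy exactly when $\ell\le1/2$ or $R<1$.

Two questions remain. For arbitrary fields on arbitrary manifolds with $\ell>1/2$, we have not settled the range $2/\sqrt5\le R\le1$. For Euclidean minimization, we have not settled the case $\ell=1$, and we do not know the largest admissible $R$ when $1/2<\ell<1$.
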